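# The Price of Depth in Sum-Product Networks with Overlapping Scopes

Claude

*Autonomous unpublished manuscript*

## Abstract

A Sum-Product Network (SPN) builds a density from simple leaves by repeatedly mixing and multiplying. Aden-Ali and Ashtiani (2020) showed that depth is statistically free for tree structured SPNs in which the factors of every product depend on disjoint variables.

We ask what remains of this when the factors may share variables, as they do in products of experts. For trees, depth is still free up to logarithmic factors. For general graphs it is not. Over a wide range of sizes $s$, depths $L$ and degrees $D$, we show that the worst-case sample complexity of learning SPNs with Gaussian leaves to Total Variation error $\epsilon$ is
$$\Theta\big(s\log s\cdot\min\{L,\log D\}/\epsilon^2\big).$$
With discrete leaves it is $\Theta(s\min\{L\log(es/L),\log D\}/\epsilon^2)$. If depth and degree are unrestricted, it is $\Theta(s^2/\epsilon^2)$, already for densities on the real line.

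The upper bounds are proper and agnostic, and they assume nothing about the means, covariances or weights.

## 1 Introduction

A Sum-Product Network (Poon and Domingos, 2011) is a rooted directed acyclic graph (DAG) that computes a density. Its leaves hold simple distributions, its sum nodes mix their children, and its product nodes multiply them. The variables on which a node depends form its *scope*. An SPN is *decomposable* if the children of each product node have disjoint scopes.

Decomposability is imposed for a computational reason: it makes marginals easy to evaluate. Without it, an SPN still defines a distribution after normalization. A product of Gaussian mixtures over the same variables, for example, is a product of experts (Hinton, 2002).

Aden-Ali and Ashtiani (2020) proved that a decomposable tree structured SPN with $p$ parameters and Gaussian or discrete leaves can be learned from $\widetilde O(p/\epsilon^2)$ samples. They stress that depth does not appear in this bound. This raises a question: **does decomposability also play a statistical role, by making depth free?**

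Their proof uses it in an essential way. A sample from a decomposable SPN is assembled from samples of its leaves, so each leaf can be described by a few data points. When scopes overlap, this fails. The product of two distant Gaussians is concentrated where neither of them has appreciable mass.

We answer the question with matching upper and lower bounds. Either a tree structure or decomposability keeps the sample complexity nearly linear at every depth. When both are dropped, each additional layer can cost order $s\log s/\epsilon^2$ further samples.

For the upper bound, we compare an SPN with its max-product version, whose logarithm is piecewise linear in the natural parameters. For the lower bound, we show that a network without subtraction can read many digits from one weight and display them in a nearly flat distribution.

### 1.1 Notation

We put $[n]=\{1,\dots,n\}$. Logarithms are natural and $e$ is their base. The letter $C$ and the symbols $O,\Omega,\Theta$ involve only absolute constants.

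## 2 The Distribution Learning Framework

The Total Variation (TV) distance is $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. We identify a density with its distribution.

**Definition (sample complexity).** For a class $\mathcal F$, let $m(\mathcal F,\epsilon)$ be the least $N$ for which some learner, given $N$ i.i.d. samples from any $f\in\mathcal F$, returns a distribution within TV distance $\epsilon$ of $f$ with probability at least $2/3$.

Our lower bounds concern this quantity. Our upper bounds meet a stronger requirement.

**Definition (agnostic learning).** A class $\mathcal F$ is *agnostically learnable* from $N$ samples if some learner, given $N$ i.i.d. samples from an arbitrary $P$, returns $\hat f\in\mathcal F$ such that, with probability at least $1-\delta$,
$$\mathrm{TV}(P,\hat f)\le 3\inf_{f\in\mathcal F}\mathrm{TV}(P,f)+\epsilon .$$

## 3 Main Results

From now on, SPNs need not be decomposable. The size of an SPN counts its edges and leaf parameters. Its degree is the degree of its output as a polynomial in the leaves.

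**Theorem 1 (Informal).** *The worst-case sample complexity of SPNs of size $s$, depth $L$ and degree $D$ with Gaussian leaves is $\Theta(s\log s\cdot\min\{L,\log D\}/\epsilon^2)$.*

**Theorem 2 (Informal).** *With discrete leaves, it is $\Theta(s\min\{L\log(es/L),\log D\}/\epsilon^2)$.*

The two kinds of leaves therefore behave differently. At polynomial degree and logarithmic depth, Gaussian leaves need $\Theta(s\log^2s/\epsilon^2)$ samples and discrete leaves need $\Theta(s\log s/\epsilon^2)$.

The cost of depth does not come from high dimension.

**Theorem 3 (Informal).** *Some Gaussian SPNs of size $s$ and depth $L$ on the real line require $\Omega(sL\log(es/L)/\epsilon^2)$ samples.*

**Theorem 4 (Informal).** *Every SPN structure with $p$ parameters and degree $D$ is agnostically learnable from $\widetilde O(p\log(2D)/\epsilon^2)$ samples, where $\widetilde O$ hides logarithms of $s$, $1/\epsilon$ and $1/\delta$.*

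**Remark (when depth is free).** A tree has $D\le s$, and so does a decomposable DAG. Theorem 4 thus gives the $\widetilde O(p/\epsilon^2)$ bound of Aden-Ali and Ashtiani under either one of their two structural hypotheses, and without realizability. Theorem 3 shows that the two hypotheses cannot both be removed.

## 4 Sum-Product Networks

### 4.1 SPN Structures

**Definition (structure).** An SPN *structure* $S$ is a rooted DAG of leaves, sum nodes and product nodes. Parallel edges are allowed. Each leaf has a nonempty scope in $[n]$, and the scope of any other node is the union of its children's scopes. The root has scope $[n]$. The children of a sum node have equal scopes. There is no condition on product nodes.

To instantiate $S$, choose mixing weights at each sum node and a distribution at each leaf. The leaves are either all nondegenerate Gaussians or all distributions on given finite domains. The root then computes a nonnegative integrable function $F$. We write $\mathrm{Dist}(S)$ for the set of densities $F/\int F$ with $F\not\equiv0$.

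Allowing unnormalized weights and leaves does not change $\mathrm{Dist}(S)$. Working upwards from the leaves, one can divide each node by a constant and absorb that constant in the weights above it. We use this freely.

Each weight counts as one parameter. A discrete leaf has as many parameters as its domain has points. A $d$-dimensional Gaussian leaf has $\binom{d+2}{2}$, the number of coefficients of its log-density. We use four quantities:

- $p$ is the total number of parameters.
- The *size* $s\ge p$ is the number of edges plus the number of leaf parameters. We assume $s\ge2$.
- The *depth* $L$ is the length of a longest path. We assume $L\ge1$.
- The *degree* is $1$ at a leaf, the maximum of the children's degrees at a sum node, and their sum at a product node. The degree of the root is $D$.

### 4.2 Parse Trees

A *parse tree* is obtained by unfolding the DAG into a tree, then keeping one child of each copy of a sum node and all children of each copy of a product node. The function $F$ is the sum, over parse trees, of the product of their weights and leaves.

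A parse tree has at most $D$ leaves, and hence at most
$$\Delta:=D(L+1)$$
nodes. There are therefore at most $s^\Delta$ parse trees. Also, $D$ is at most the product of the numbers of outgoing edges along some path. The AM–GM inequality gives
$$\log D\le L\log(es/L)\le s. \tag{1}$$

### 4.3 Main Results: Formal

Let $M_{\mathcal G}(s,L,D,\epsilon)$ be the supremum of $m(\mathrm{Dist}(S),\epsilon)$ over structures with Gaussian leaves whose size, depth and degree are at most $s$, $L$ and $D$. Define $M_{\mathcal C}$ in the same way for discrete leaves. Let $L_0$ be a sufficiently large absolute constant. The proofs are completed in Section 8.

**Theorem 1.** *Suppose $L_0\le L\le s\le D$, $\min\{L,\log D\}\le s^{1/4}$ and $e^{-s}\le\epsilon\le1/50$. Then*
$$M_{\mathcal G}(s,L,D,\epsilon)=\Theta\left(\frac{s\log s\cdot\min\{L,\log D\}}{\epsilon^2}\right).$$
*The lower bound uses only univariate leaves.*

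**Theorem 2.** *Suppose $L_0\le L\le s\le D$ and $0<\epsilon\le1/50$. Then*
$$M_{\mathcal C}(s,L,D,\epsilon)=\Theta\left(\frac{s\min\{L\log(es/L),\log D\}}{\epsilon^2}\right).$$

**Theorem 3.** *For $L_0\le L\le s$ there is a structure $S$ with Gaussian leaves, $n=1$, size at most $s$ and depth at most $L$, such that for all $0<\epsilon\le1/50$,*
$$m(\mathrm{Dist}(S),\epsilon)=\Omega\left(\frac{sL\log(es/L)}{\epsilon^2}\right).$$

**Theorem 4.** *For every structure $S$ and all $\epsilon,\delta\in(0,1)$, the class $\mathrm{Dist}(S)$ is agnostically learnable from $O((p\Lambda+\log(1/\delta))/\epsilon^2)$ samples. For discrete leaves, $\Lambda=\log(sD)$. For Gaussian leaves,*
$$\Lambda=\min\{L\log s,\ \log(sD)\log s,\ s\}+\log\log(3/\epsilon).$$

For $\epsilon\ge e^{-s}$, Theorem 4 shows that Theorem 3 is tight when $L\le s^{0.99}$. It is also tight at $L=s$, where both bounds are of order $s^2/\epsilon^2$.

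## 5 Approximate Scheffé Classes

The minimum distance method compares densities $f$ and $g$ on the set $\{f>g\}$. With Gaussian leaves this set is defined by a transcendental inequality, so we will replace it by a simpler one.

### 5.1 Formal Definition

**Definition.** A family of sets $\mathcal A$ is an *$\epsilon$-Scheffé class* for $\mathcal F$ if for all $f,g\in\mathcal F$ some $A\in\mathcal A$ satisfies $\int_A(f-g)\ge\mathrm{TV}(f,g)-\epsilon$.

We bound VC dimensions using the following result.

**Lemma 5 (Warren, 1968; Pollack and Roy, 1993).** *Any $N\ge1$ polynomials of degree at most $k\ge1$ on $\mathbb R^p$ realize at most $(CkN)^p$ sign vectors in $\{-,0,+\}^N$.*

We also use the elementary implication
$$N\le a\log N+b\quad\Longrightarrow\quad N\le2a\log(2a)+2b\qquad(a\ge1). \tag{2}$$

### 5.2 From Scheffé Classes to Learning

The next lemma is the argument of Yatracos (1985), with some slack added.

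**Lemma 6.** *Suppose $\mathcal F$ has an $\epsilon$-Scheffé class of VC dimension at most $V\ge1$. Then $\mathcal F$ is agnostically learnable, with additive error $4\epsilon$, from $O((V+\log(1/\delta))/\epsilon^2)$ samples.*

*Proof.* Pass to a countable dense subclass and keep one set for each pair, so that no measurability issue arises. Let $\|\mu\|=\sup_{A\in\mathcal A}|\mu(A)|$. By uniform convergence for VC classes (Devroye and Lugosi, 2001), the empirical measure $P_N$ satisfies $\|P_N-P\|\le\epsilon$ with probability at least $1-\delta$.

Let $\hat f$ minimize $\|\hat f-P_N\|$ to within $\epsilon$. For every $f$ in the class,
$$\mathrm{TV}(\hat f,f)\le\|\hat f-f\|+\epsilon\le2\|f-P_N\|+2\epsilon\le2\,\mathrm{TV}(f,P)+4\epsilon .$$
The triangle inequality completes the proof. ∎

## 6 Comparing SPNs

### 6.1 Overview of Our Techniques

Let $\theta\in\mathbb R^p$ list the logarithms $\theta_a$ of the weights and the coefficients of the leaves' log-densities. For fixed $x$, the logarithm of each leaf is linear in $\theta$. We let $\theta$ range over all of $\mathbb R^p$.

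The *value* of a parse tree is the sum of its log-weights and log-leaves. Let $t_v(x,\theta)$ be the largest value of a parse tree rooted at $v$. At a product node, $t_v$ is the sum of $t_u$ over the children. At a sum node,
$$t_v=\max_{a=(v,u)}(\theta_a+t_u).$$

The functions $t_v$ are piecewise linear in $\theta$, and they absorb all the unbounded behavior of the network. What remains is a polynomial in numbers of the form $e^{-g}$ with $g\ge0$. Each such number is either negligible or close to a Taylor polynomial in $g$. We count the linear pieces first and introduce polynomials only afterwards. In this way the polynomial degree is paid for once, and not at every layer.

### 6.2 Results

**Lemma 7.** *For any points $x_1,\dots,x_N$, the space $\mathbb R^p$ can be partitioned into at most*
$$\exp\big(Cp\cdot\min\{L\log(Ns),\ \log(sD)\log(Ns),\ s+\log N\}\big)$$
*pieces, on each of which every $t_v(x_i,\cdot)$ is linear.*

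The proof is in Appendix A.1.

**Lemma 8.** *Let $S$ have Gaussian leaves. The members of $\mathrm{Dist}(S)$ with positive weights have a $2\epsilon$-Scheffé class of VC dimension $O(p\Lambda)$, with $\Lambda$ as in Theorem 4.*

*Proof.* Join two copies of $S$ under a new sum root. This changes $p$ and $\Lambda$ by constant factors, so let all notation refer to the joined structure. Write $F_+$ and $F_-$ for the two weighted terms at its root. Every pair of densities under consideration equals $(F_+,F_-)$ for some $\theta$.

*Construction.* For an edge $a=(v,u)$ leaving a sum node, set
$$g_a=t_v-\theta_a-t_u\ge0,\qquad y_a=e^{-g_a}\in(0,1].$$
By induction, node $v$ computes $e^{t_v}R_v(y)$. Here $R_v=1$ at a leaf, $R_v=\prod_uR_u$ at a product node, and $R_v=\sum_{a=(v,u)}y_aR_u$ at a sum node.

Hence $F_\pm=e^{t_{\rm root}}R_\pm(y)$ for polynomials $R_\pm$. Together they have one monomial for each parse tree, with coefficient $1$ and degree at most $\Delta$. A parse tree of maximum value contributes $1$, so
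$$R_+(y)+R_-(y)\ge1. \tag{3}$$

Put $\eta=\epsilon/(\Delta(2s)^\Delta)$, $T=\log(1/\eta)$ and $k=\lceil e^2T\rceil$. Define
$$\tilde y_a=\begin{cases}\sum_{j=0}^k(-g_a)^j/j!&\text{if }g_a\le T,\\ 0&\text{otherwise.}\end{cases}$$
In the first case, the error $|\tilde y_a-y_a|$ is at most $(eT/(k+1))^{k+1}\le\eta$. In the second, it is at most $e^{-T}=\eta$. Let
$$A_\theta=\{x:R_+(\tilde y)>R_-(\tilde y)\}.$$

*Accuracy.* Replacing $y$ by $\tilde y$ changes each monomial by at most $\Delta2^\Delta\eta$. It therefore changes $R_+-R_-$ by at most $\epsilon$. If $x$ lies in exactly one of $A_\theta$ and $\{F_+>F_-\}$, then $|R_+(y)-R_-(y)|\le\epsilon$. By (3), this gives $|F_+-F_-|\le\epsilon(F_++F_-)$ at $x$. When $F_\pm$ are densities, integration yields
$$\int_{A_\theta}(F_+-F_-)\ge\mathrm{TV}(F_+,F_-)-2\epsilon .$$

*VC dimension.* Suppose the sets $A_\theta$ shatter $x_1,\dots,x_N$. On each piece from Lemma 7, all $g_a(x_i,\cdot)$ are linear. The conditions $g_a\le T$ split that piece into at most $(CNs)^p$ parts. On each part, membership of $x_i$ in $A_\theta$ is decided by the sign of a polynomial of degree at most $k\Delta$. Lemma 5 gives
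$$N\le Cp\Big(\min\{L\log(Ns),\ \log(sD)\log(Ns),\ s+\log N\}+\log(k\Delta)\Big).$$
By (1), $\log(k\Delta)=O(\log(sD)+\log\log(3/\epsilon))=O(\Lambda)$. Now apply (2) separately for each of the three terms in the minimum. The coefficient of $\log N$ is $O(s^2)$ each time, so $N=O(p\Lambda)$. ∎

## 7 Storing Digits in SPNs

### 7.1 The Hard Distributions

Fix a finite set $I$, a number of digits $\ell\ge1$ and a radix $r=2^\rho\ge2$. Let $Y=[\ell]\times[\rho]\times\{0,1\}$ and $\gamma=50\epsilon\le1$.

A *table* $c=(c_{ij})_{i\in I,j\in[\ell]}$ has entries in $\{0,\dots,r-1\}$, and so holds $B=|I|\ell\rho$ bits. It defines a distribution on $I\times Y$ by
$$P_c\big(i,(j,k,b)\big)\ \propto\ 1+\gamma\,\mathbf 1\big[b=\mathrm{bit}_k(c_{ij})\big].$$
Our aim is to approximate every $P_c$ with one structure whose size is about $|I|$, far less than $B$. To do so with Gaussian leaves, we need a way to confine a density to a finite set.

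**Definition (comb).** A *comb* for a finite set $X\subset\mathbb R^n$ is a structure with Gaussian leaves that, for every $\beta>0$, can compute
$$\sum_{\pi\in\mathcal P}e^{-\beta\pi(x)}.$$
Here $\mathcal P$ is a finite multiset, independent of $\beta$, of functions $\pi(x)=\|x-\tau\|^2+\kappa$ with $\kappa\ge0$. The centers $\tau$ of the terms with $\kappa=0$ must list $X$ without repetition.

As $\beta\to\infty$, a comb converges pointwise to the indicator of $X$. After normalization, its TV distance from $\mathrm{Unif}(X)*\mathcal N_\beta$ tends to zero, where $\mathcal N_\beta$ has density proportional to $e^{-\beta\|x\|^2}$.

**Lemma 9.** *Let $B$ exceed a suitable absolute constant, and regard $I\times Y$ as a subset of a finite set $X$. Suppose that for every table $c$, the output of a structure $S$, restricted to $X$ and normalized, can be made arbitrarily close to $P_c$. Then learning requires $\Omega(B/\epsilon^2)$ samples for:*

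1. *the structure $S$, if it has discrete leaves and domain $X$;*
2. *the product of $S$ with a comb for $X$, if $S$ has Gaussian leaves.*

The proof, an application of Fano's inequality, is in Appendix A.2.

### 7.2 Reading Digits Without Subtraction

For now, assume that the exact indicators $\mathbf 1_i$ ($i\in I$) and $\mathbf 1_y$ ($y\in Y$) are available as nodes. Our weights depend on a number $\beta$. We write $U\sim V$ if $U/V\to1$ at every point of $I\times Y$ as $\beta\to\infty$.

Put $K=4r$ and encode the end of row $i$ by
$$z_{ij}=\sum_{k=j}^{\ell}c_{ik}K^{-k}.$$
Then $K^jz_{ij}\in[c_{ij},c_{ij}+\frac14]$ and $z_{i,j+1}=z_{ij}-c_{ij}K^{-j}$.

**Lemma 10.** *Fix $j\in[\ell]$ and $Q>0$. For $a=0,\dots,r-1$, suppose that $U_a\sim He^{\beta aQz_{ij}}$, where $H=H(\beta,i,y)>0$. Let $\lambda_a(y)>0$ be independent of $\beta$. For $0\le q\le Q/4$, define*
$$W_q=\sum_{a=0}^{r-1}\exp\big(-\beta K^{-j}(Qa^2/2+qa)\big)\,\lambda_aU_a .$$
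*Then*
$$W_q\sim H\,\kappa_{ij}\,\lambda_{c_{ij}}\exp(-\beta qc_{ij}K^{-j}),$$
*where $\kappa_{ij}>0$ depends on neither $q$ nor $y$.*

*Proof.* Let $\zeta=K^jz_{ij}$. Term $a$ is asymptotic to
$$H\lambda_a\exp\Big(\beta QK^{-j}\big(a(\zeta-q/Q)-a^2/2\big)\Big).$$
The number $\zeta-q/Q$ is within $1/4$ of $c_{ij}$. So $a=c_{ij}$ is the unique integer maximizing the exponent, and its term dominates. Take $\kappa_{ij}=\exp(\beta QK^{-j}(c_{ij}\zeta-c_{ij}^2/2))$. ∎

Multiplying a node proportional to $e^{\beta qz_{ij}}$ by $W_q$ thus removes the leading digit of $z_{ij}$. It also leaves behind a factor $\lambda_{c_{ij}}$ that records this digit.

We iterate this step. At level $j$ we maintain nodes
$$A_q^{(j)}\sim H_je^{\beta qz_{ij}}\qquad(q\in\mathcal Q_j), \tag{4}$$
where $H_1=1$ and $H_j$ does not depend on $q$. For $q\in\mathcal Q_{j+1}$, we set $A_q^{(j+1)}=A_q^{(j)}W_q$, using factors $\lambda_{j,a}$ chosen below. There are two ways to supply the nodes $U_a$.

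**The narrow decoder.** Let $\mathcal Q_j=\{0,1\}$ and $Q=4$, and take
$$U_a=\big(A_1^{(j)}\big)^{4a}\big(A_0^{(j)}\big)^{K-4a}.$$
Lemma 10 applies with $H=H_j^K$. Put $g=K+1$.

**The wide decoder.** Let
$$\mathcal Q_j=\{0\}\cup\{aK^k:1\le a<r,\ 0\le k\le\ell-j\}.$$
At level $j$, take $Q=K^{\ell-j}$ and $U_a=A^{(j)}_{aQ}$. Every $q\in\mathcal Q_{j+1}$ is at most $Q/4$, so Lemma 10 applies with $H=H_j$. Put $g=2$.

In both cases (4) is preserved, with
$$H_{j+1}=H_j^{\,g}\,\kappa_{ij}\,\lambda_{j,c_{ij}} .$$
Consequently $A_0^{(\ell+1)}\sim\kappa_i\prod_j(\lambda_{j,c_{ij}})^{g^{\ell-j}}$, for some $\kappa_i>0$ that does not depend on $y$. With $\mathbf 1_Y=\sum_y\mathbf 1_y$ as a shared node, choose
$$\lambda_{j,a}=\mathbf 1_Y+\Big((1+\gamma)^{g^{j-\ell}}-1\Big)\sum_{k=1}^{\rho}\mathbf 1_{(j,k,\mathrm{bit}_k(a))}.$$
One more weight for each row cancels $\kappa_i$. The output of the decoder is
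$$A_0^{(\ell+1)}\cdot\sum_{i\in I}\kappa_i^{-1}\mathbf 1_i\ \sim\ 1+\gamma\,\mathbf 1\big[b=\mathrm{bit}_k(c_{ij})\big]\qquad\text{at }\big(i,(j,k,b)\big). \tag{5}$$
All weights are positive, and the graph does not depend on $c$ or $\epsilon$. The output is zero wherever all $\mathbf 1_i$ vanish or all $\mathbf 1_y$ vanish.

The narrow decoder starts from $A_q^{(1)}=\sum_ie^{\beta qz_{i1}}\mathbf 1_i$. Apart from the indicators, it has size $O(|I|+\ell r^2)$ and depth $4\ell+O(1)$. If the indicators have degree $1$, the degrees at successive levels obey $d_{j+1}=(K+1)d_j+1$. Its degree is then at most $(6r)^\ell$.

Apart from the indicators and its inputs $A_q^{(1)}$, the wide decoder has size $O(|I|+\ell^2r^2)$ and depth $3\ell+O(1)$. If each $\mathbf 1_y$ has degree $1$, its degrees obey $d_{j+1}\le2d_j+1$. It therefore reads $\rho$ bits each time the degree doubles.

### 7.3 Supplying the Wide Decoder

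The wide decoder needs $e^{K^k\beta z_{i1}}$ for every $k<\ell$. Taking powers would cost degree $K^{\ell-1}$. A Gaussian leaf can multiply its mean by a data coordinate at no cost in degree, but it gives only one multiple of that mean at each data point. Keeping $\ell$ copies of every mean would be too expensive. We use a code in which each stored number can be recovered in $\ell$ disjoint ways.

**Lemma 11.** *Let $h\in(\ell,2\ell]$ be prime, let $\Pi=\mathbb F_h^2$, and let $I=[m]\times\Pi$. There is a structure with univariate Gaussian leaves, size $O(|I|+\ell^4+\ell^2r^2)$, depth $3\ell+O(1)$ and degree $O(\ell^2r2^\ell)$ that requires $\Omega(B/\epsilon^2)$ samples, provided $B$ is large enough.*

*Proof.* *The domain.* For $v\in\Pi$ and $0\le k<\ell$, let $\mathcal L(v,k)$ be the line of slope $k$ through $v$. For fixed $v$, these lines meet only at $v$. Define $\xi(v)\in\mathbb R^\Pi$ by
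$$\xi_u(v)=\begin{cases}1&\text{if }u=v,\\-K^k&\text{if }u\in\mathcal L(v,k)\setminus\{v\},\\0&\text{otherwise.}\end{cases}$$
The map $\xi$ is injective. Number the elements of $Y$, and embed $((\omega,v),y)$ as the point with $x_1=\omega$, $x_2=y$ and $(x_u)_{u\in\Pi}=\xi(v)$. Call the image $X$.

On $X$, the indicators $\mathbf 1_\omega$ and $\mathbf 1_y$ are limits of single narrow leaves. The indicator $\mathbf 1_v$ is a limit of products of $h^2$ narrow leaves. We put $\mathbf 1_{(\omega,v)}=\mathbf 1_\omega\mathbf 1_v$. Since $X$ is a product of three sets, it has a comb that is a product of three mixtures. This comb has size $O(m+\ell\rho+h^4)$, constant depth and degree $h^2+2$.

*The inputs.* Let $\mu_{\omega u}=\beta z_{(\omega,u),1}$. For each $u\in\Pi$ and each line $\mathcal L$ of slope $k<\ell$, define
$$M_u=\sum_\omega e^{\mu_{\omega u}^2/2}\,\mathbf 1_\omega\,e^{-(x_u-\mu_{\omega u})^2/2},\qquad N_{\mathcal L}=\sum_\omega\exp\Big(K^k\sum_{u\in\mathcal L}\mu_{\omega u}\Big)\mathbf 1_\omega .$$
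At a point with $x_1=\omega$, we have $M_u=\exp(\mu_{\omega u}x_u-x_u^2/2)$. Now let
$$G_k=\sum_{v\in\Pi}e^{(h-1)K^{2k}/2}\,\mathbf 1_v\,N_{\mathcal L(v,k)}\prod_{u\in\mathcal L(v,k)\setminus\{v\}}M_u .$$
At a point with $i=(\omega,v)$, only the term for $v$ survives. Each $M_u$ in that term equals $\exp(-K^k\mu_{\omega u}-K^{2k}/2)$. All the means on the line except $\mu_{\omega v}$ cancel, so
$$G_k=\exp(K^k\beta z_{i1}).$$
We may therefore start the wide decoder from $A^{(1)}_{aK^k}=G_k^a$ and $A_0^{(1)}=\sum_i\mathbf 1_i$. These inputs all have the same scope, and the children of every sum node have equal scopes.

*The count.* The nodes $M_u$ and $N_{\mathcal L}$ have total size $O(mh^2+m\ell h)=O(|I|)$. The $G_k$ add $O(h^4)$, and their powers add $O(\ell r^2)$. The inputs have constant depth and degree at most $2h^2r$. This gives the stated size, depth and degree.

Finally, choose $\beta$ large in (5), and then replace the indicators by sufficiently narrow leaves. The output at each point of $X$ is continuous in the values of those leaves, so Lemma 9 applies. ∎

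### 7.4 Passing to the Real Line

On the line, we need combs with many more teeth than edges. The following lemma is proved in Appendix A.3.

**Lemma 12.** *For integers $R\ge2$ and $k\ge1$, every arithmetic progression in $\mathbb R$ with at most $R^k/2$ terms has a comb of size $O(kR^2)$ and depth at most $2k+1$.*

## 8 Additional Proofs

Below, $c_0$ is a small absolute constant, and $L_0$ is chosen after $c_0$.

### 8.1 Proof of Theorem 4

For Gaussian leaves, the members with positive weights are TV-dense in $\mathrm{Dist}(S)$. Apply Lemmas 6 and 8 and rescale $\epsilon$.

For discrete leaves, use the exact sets $\{f>g\}$. At a fixed $x$, the difference $f(x)-g(x)$ is a polynomial of degree at most $\Delta+1$ in $2p+2$ variables. These are the weights, the leaf probabilities and the two reciprocal normalizing constants. By Lemma 5 and (2), the VC dimension is $O(p\log(sD))$. Apply Lemma 6. ∎

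### 8.2 Proof of Theorem 1

The upper bound follows from Theorem 4, because $\log(sD)\le2\log D$ and $\log\log(3/\epsilon)=O(\log s)$.

For the lower bound, apply Lemma 11 with
$$\ell=\lfloor c_0\min\{L,\log D\}\rfloor,\qquad m=\lfloor c_0s/h^2\rfloor,$$
and with $r$ a power of two in $[s^{1/4}/2,\,s^{1/4}]$. The size is $O(c_0s)\le s$ and the depth is at most $L$. The degree is $O(s^{3/4}D^{c_0})\le D$. Finally, $B=mh^2\ell\rho=\Omega(s\log s\cdot\min\{L,\log D\})$. ∎

### 8.3 Proof of Theorem 2

The upper bound follows from Theorem 4 and (1), since $\log s\le\min\{L\log(es/L),\log D\}$.

For the lower bound, let $r$ be the least power of two exceeding $(s/L)^{1/4}$. Then $\rho=\Theta(\log(es/L))$. Set
$$|I|=m=\lceil4c_0s\rceil,\qquad\ell=\min\big\{\lfloor c_0L\rfloor,\ \lfloor\log D/\log(12r)\rfloor\big\}\ge1.$$
We have $|Y|\le\ell r^2\le m$.

Use four variables, each with $\lceil\sqrt m\rceil$ values. The first two encode $i$ and the last two encode $y$. The point masses on single variables have $O(m)$ parameters in total, and every $\mathbf 1_i$ and $\mathbf 1_y$ is a product of two of them.

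The narrow decoder on these indicators satisfies the scope condition at its sum nodes. It has size $O(m)\le s$, depth at most $L$ and degree at most $2(6r)^\ell\le D$. By (5), Lemma 9 applies, with
$$B=m\ell\rho=\Omega\big(s\min\{L\log(es/L),\log D\}\big).\qquad∎$$

### 8.4 Proof of Theorem 3

Take $m$ and $r$ as in the preceding proof, and let $\ell=\lfloor c_0L\rfloor$. Let $m_1,\dots,m_4\in[\sqrt m,7\sqrt m]$ be powers of $2,3,5,7$ respectively. Put
$$X=\{0,1,\dots,m_1m_2m_3m_4-1\}.$$
By the Chinese remainder theorem, the four residues of $x\in X$ can serve as the four variables.

The set $X$ is an arithmetic progression with $O(m^2)$ terms. So is each of its $O(\sqrt m)$ residue classes modulo $m_1,\dots,m_4$. Lemma 12, with $k=10$ and $R=O(m^{1/5})$, gives combs for all of them. These have constant depth and total size $O(m^{9/10})$.

Use the combs for the residue classes in place of the point masses in the narrow decoder. After fixing a large $\beta$ in (5), make these combs sufficiently sharp. The hypothesis of Lemma 9 then holds by continuity. Multiplying by the comb for $X$ gives a structure on $\mathbb R$ of size at most $s$ and depth at most $L$, with $B=\Omega(sL\log(es/L))$. ∎

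## 9 Previous Work

The closest work is that of Aden-Ali and Ashtiani (2020). They extend the distribution compression schemes of Ashtiani et al. (2020) from Gaussian mixtures to decomposable trees, and they leave DAGs and agnostic learning open. Leland and Choi (2026) study decomposable circuits over Boolean variables. They prove lower bounds linear in the size, matching Hellinger upper bounds for deterministic circuits, and a weaker upper bound without determinism. They also list DAGs with Gaussian leaves as open. Theorem 4 includes the DAG and agnostic cases. Martens and Medabalimi (2014) study how decomposability limits expressive efficiency. We know of no earlier study of its effect on sample complexity.

Our bounds parallel those on the VC dimension of neural networks. Counting linear pieces layer by layer, and extracting digits from a weight, are techniques of Bartlett, Maiorov and Meir (1998) and Bartlett, Harvey, Liaw and Mehrabian (2019). Quadratic lower bounds go back to Goldberg and Jerrum (1995) and Koiran and Sontag (1997). Those constructions can subtract, and they need only get a sign right. Here subtraction is unavailable, and the network must also spread its own probability mass evenly over the hard points. For computations with exponentials, the general bound of Karpinski and Macintyre (1997) gives VC dimension $O(p^2s^2)$ for the exact Scheffé sets.

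Three further ingredients have precedents. The doubling argument in Lemma 7 is a form of circuit depth reduction (Valiant, Skyum, Berkowitz and Rackoff, 1983; Miller, Ramachandran and Kaltofen, 1988). Linear pieces of max-plus circuits have been counted in work on parametric shortest paths (Carstensen, 1983) and shadows of Newton polytopes (Hrubeš and Yehudayoff, 2021). The affine-plane code in Lemma 11 is a standard code with disjoint recovery sets, of the kind used for private information retrieval (Fazeli, Vardy and Yaakobi, 2015).

## 10 Discussion

Decomposability has a statistical role as well as a computational one. It prevents a shared node from being multiplied with itself. Once that is allowed, depth can raise the sample complexity from nearly linear to quadratic in the size.

Our hard instances use parameters with many digits. This is necessary, since a class described by $p$ numbers of $b$ bits each is learnable from $O(pb/\epsilon^2)$ samples. We make no claim about computational efficiency.

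Some logarithmic questions remain. We do not know whether non-decomposable Gaussian trees need both logarithms in the bound $p\log^2s$. We also do not know the exact Gaussian rate throughout the range $\min\{L,\log D\}>s^{1/4}$, or whether the term $\log\log(3/\epsilon)$ can be removed.

## Appendix A: Omitted Proofs

### A.1 Proof of Lemma 7

A *round of width $w$* computes at most $w$ functions, each a maximum of at most $w$ terms. Each term is a linear function of $\theta$ plus a sum of functions from earlier rounds.

Suppose that all earlier functions, at all $N$ points, are linear on some piece of $\mathbb R^p$. Fixing the signs of the at most $Nw^3$ differences between competing terms makes the new functions linear too. By Lemma 5, a computation with $k$ rounds therefore needs at most $(CNw^3)^{pk}$ pieces. We give three ways to compute all the $t_v$.

**By height.** Evaluating the nodes in order of height takes $L$ rounds of width $s$.

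**By enumeration.** Choose one outgoing edge at each sum node of the DAG. There are at most $2^s$ choices, and each assigns a linear function to every node. The function $t_v$ is the maximum of those assigned to $v$. This is one round of width $2^s$.

**By doubling.** A *context* from $v$ to $u$ is a parse tree rooted at $v$ with the whole subtree at one copy of $u$ removed, leaving a hole. The edge into the hole is kept, and the hole does not count as a node. The value of a context is defined as for a parse tree. The context from $v$ to $v$ is empty and has value $0$.

We construct $\alpha_v^k$ and $\alpha_{vu}^k$ with the following invariant. Each is the maximum value over some family of parse trees from $v$, or contexts from $v$ to $u$. The family does not depend on $x$ or $\theta$, and it includes all those with at most $2^k$ nodes. Terms involving an empty family are omitted. At $k=-1$ we take only the empty contexts, and $\alpha^k_{vv}=0$ throughout.

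Let $\phi_w^k$ be the log-leaf if $w$ is a leaf. Let it be $\sum_{(w,u)}\alpha_u^k$ at a product node, and $\max_{a=(w,u)}(\theta_a+\alpha_u^k)$ at a sum node. Set
$$\alpha_v^{k+1}=\max_w\big(\alpha^k_{vw}+\phi_w^k\big).$$
Consider a parse tree with $\nu\le2^{k+1}$ nodes. Choose a lowest node $w$ whose subtree has more than $\nu/2$ nodes. The context above $w$ and the subtrees of its children each have at most $2^k$ nodes. So this tree is included.

For an edge $a=(w,w')$, let $\psi_a=\theta_a$ if $w$ is a sum node. If $w$ is a product node, let $\psi_a$ be the sum of $\alpha^{k+1}_{w''}$ over its other edges $(w,w'')$. For $v\ne u$, set
$$\alpha_{vu}^{k+1}=\max_{a=(w,w')}\big(\alpha^k_{vw}+\psi_a+\alpha^k_{w'u}\big).$$
Consider a context with $1\le\nu\le2^{k+1}$ nodes. On the path to the hole, let $w$ be the last node whose subcontext has more than $\nu/2$ nodes, and let $w'$ come next. The contexts from $v$ to $w$ and from $w'$ to the hole each have at most $2^k$ nodes. The other subtrees at $w$ have at most $2^{k+1}$ nodes. So this context is included.

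Every term in these recursions comes from a valid parse tree or context, so the invariant holds. At $k=\lceil\log_2\Delta\rceil$ we have $\alpha_v^k=t_v$. This uses $O(\log(sD))$ rounds of width $O(s^2)$. ∎

### A.2 Proof of Lemma 9

By the Gilbert–Varshamov bound, there are at least $e^{B/8}$ tables that differ pairwise in at least $B/4$ bits. Each bit governs a pair of points of total mass $1/B$, split in the ratio $(1+\gamma):1$. Distinct tables in this family therefore satisfy
$$\mathrm{TV}(P_c,P_{c'})\ge\frac{\gamma}{4(2+\gamma)}>4\epsilon,\qquad\mathrm{KL}(P_c\|P_{c'})\le\frac{\gamma\log(1+\gamma)}{2+\gamma}\le\frac{\gamma^2}2 .$$
An estimate within $2\epsilon$ of $P_c$ identifies $c$. By Fano's inequality, producing one with probability at least $1/2$ takes $\Omega(B/\epsilon^2)$ samples. It remains to obtain such an estimate from a learner that uses $N$ samples. Put $\eta=\min\{\epsilon/2,1/(6N)\}$.

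**Discrete leaves.** Some $f_c\in\mathrm{Dist}(S)$ is within $\eta$ of $P_c$. Run the learner on samples from $P_c$. With probability at least $2/3-N\eta\ge1/2$, its output is within $\epsilon+\eta\le2\epsilon$ of $P_c$.

**Gaussian leaves.** For each $c$, fix an output $F_c$ of $S$ whose normalized restriction to $X$ is within $\eta/2$ of $P_c$. Let $C_\beta$ be the normalized comb. Since $F_c$ is bounded and continuous,
$$\Big\|F_cC_\beta-\frac1{|X|}\sum_{x\in X}F_c(x)\,\mathcal N_\beta(\cdot-x)\Big\|_1\to0\qquad(\beta\to\infty).$$
There are finitely many tables, so one large $\beta$ has both of the following properties for every $c$:

- The density $f_c\propto F_cC_\beta$ is within $\eta$ of $P_c*\mathcal N_\beta$.
- Rounding $P_c*\mathcal N_\beta$ to the nearest point of $X$ gives a distribution within $\eta$ of $P_c$.

Given samples from $P_c$, add independent $\mathcal N_\beta$ noise, run the learner, and round its output distribution to $X$. Rounding cannot increase TV distance. With probability at least $2/3-N\eta\ge1/2$, the result is within $\epsilon+2\eta\le2\epsilon$ of $P_c$. ∎

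### A.3 Proof of Lemma 12

Let $\delta_j=R^{-j}$. Let $T_j^0$ and $T_j^1$ be the sets of even and odd multiples of $\delta_j$ in $[0,1]$. Start from $E_0^0=e^{-\beta x^2}$ and $E_0^1=e^{-\beta(x-1)^2}$. For $\sigma\in\{0,1\}$, define
$$E_{j+1}^\sigma=\sum_{\substack{0\le b\le R\\ b\equiv\sigma\ (\mathrm{mod}\ 2)}}e^{\beta\delta_{j+1}b(R-b)}\,(E_j^0)^{R-b}(E_j^1)^b .$$
Each step adds $O(R^2)$ edges and two layers. Expanding over parse trees gives $E_j^\sigma=\sum_\pi e^{-\beta R^j\pi(x)}$, where the $\pi$ are monic quadratics independent of $\beta$.

**Claim.** For every $x$, we have $\min_\pi\pi(x)=\mathrm{dist}(x,T_j^\sigma)^2$. If $x$ has a unique nearest point in $T_j^\sigma$, then exactly one term attains the minimum.

**Base case.** For $j=0$ there is one term and one point.

**Inductive step.** By the claim at level $j$, the minimum at level $j+1$ is the minimum, over $b\equiv\sigma$, $u\in T_j^0$ and $v\in T_j^1$, of
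$$\frac{(R-b)(x-u)^2+b(x-v)^2}{R}-\frac{b(R-b)}{R^2}\delta_j^2=(x-\tau)^2+\frac{b(R-b)}{R^2}\big((u-v)^2-\delta_j^2\big).$$
Here $\tau=u+b(v-u)/R$, which lies in $T_{j+1}^\sigma$. The last term on the right is nonnegative. It vanishes exactly when $b\in\{0,R\}$ or $|u-v|=\delta_j$. Every $\tau\in T_{j+1}^\sigma$ lies between adjacent points $u$ and $v$, so it has a representation in which that term vanishes. This proves the formula for the minimum.

In any such representation, $b\delta_{j+1}=\mathrm{dist}(\tau,T_j^0)$, so $\tau$ determines $b$. It also determines $u$ when $b<R$, and $v$ when $b>0$. Suppose that $x$ has a unique nearest $\tau$. Then only one $b$ attains the minimum. If $b<R$, every nearest point to $x$ in $T_j^0$ is a minimizing choice of $u$, so that nearest point is unique. The same holds for $T_j^1$ if $b>0$. By induction, each factor in $(E_j^0)^{R-b}(E_j^1)^b$ has a unique minimizing term. This proves the claim.

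By the claim, each term of $E_k^0$ has $\pi(x)=(x-\tau)^2+\kappa$ with $\kappa\ge0$, and the terms with $\kappa=0$ list $T_k^0$ without repetition. After rescaling $\beta$, the node $E_k^0$ is therefore a comb for $T_k^0$, a progression with at least $R^k/2$ terms.

An affine change of variable gives any starting point and spacing. A shorter progression is the intersection of two translates of this one. The product of two combs is, after rescaling $\beta$, a comb for the intersection of their sets. Indeed, the average of two nonnegative monic quadratics is again such a quadratic, and it vanishes at a point exactly when both do. ∎
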